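# Unknown spatial dependence in "generalized" generalized linear models: Convex estimation and sharp online bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear model with $\kappa$ parameters, observed over time at $L$ locations. The regressors may depend on the past, and the noises at different locations may depend on each other in an arbitrary, unknown way. We construct a recursive estimate that solves one convex program per time step. For bounded regressors and parameters, and marginal noise variances at most one, its squared prediction errors at the worst location sum in expectation to at most $(1+o(1))\kappa\ln N$ over $N$ steps. This holds uniformly in $L$ and is minimax optimal, including the constant. For sub-Gaussian marginals we obtain online confidence ellipsoids of nearly minimal volume. Weighted least squares with non-anticipating weights computed from the regressors can lose a polynomial factor.

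## 1 Introduction

Our goal is to estimate the parameters of a spatio-temporal model, and to bound the error online, when the dependence between locations is unknown.

The question comes from the generalized generalized linear models (GGLM) of Juditsky, Nemirovski, Xie and Xu [1]. In their spatio-temporal processes the locations are conditionally independent given the past. However, their concentration inequality measures linear forms of the noise in the $\ell_1$-norm, and such a hypothesis restricts only the marginal distributions. Their online bounds therefore remain valid when, for instance, one weather shock affects every cell of a wildfire map. We ask how much accuracy must be given up in this larger model.

For affine links, we show that in the worst case nothing is given up to leading order, even if the error at each time is measured at the worst location.

- A recursive estimate has cumulative squared error $O(\kappa\ln N)$ under a bound on marginal variances. For sub-Gaussian marginals, the bound $O(\kappa\ln(N/\epsilon))$ holds with probability $1-\epsilon$ (Propositions 4.1 and 4.2).
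- Its prediction risk is asymptotically minimax. Under every rule for generating regressors, its confidence ellipsoid has volume radius within a factor $O(\sqrt{\ln(N/\epsilon)})$ of what any method can guarantee (Propositions 4.3 and 4.4).
- The estimate of [1] can have risk of order $\kappa L$. Giving each location its own weight, computed from the regressors seen so far, still leaves a worst-case risk of order at least $\kappa^{5/4}$ (Proposition 4.5).

The usual tool for regressors that depend on the past is the self-normalized bound for least squares [2, 3], which has versions for vector responses [4, 5]. Bounds of this type start from a matrix dominating the noise covariance. Here the best multiple of the identity is $LI$, which gives an error of order $L\kappa\ln N$. One can instead weight the locations, as in covariance intersection [6]. With D-optimal weights [7], this gives $\min(\kappa,L)\,\kappa\ln N$. We remove the factor $\min(\kappa,L)$.

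Two other classical arguments avoid this factor under restrictions. Pairwise testing on a net of parameters [8] gives the right order for light-tailed noise, but takes time exponential in $\kappa$. For nonrandom regressors, the 2-summing form of the Kadec–Snobar theorem [9, 10] gives a linear estimate with risk at most $\kappa$. Its weights depend on future regressors, so that argument does not apply to autoregressions. Our construction can be viewed as a non-anticipating counterpart of this theorem.

We borrow three ideas. The estimate uses a working covariance matrix, as in [11]. This matrix is chosen to be least favorable, a device known from broadcast channels [12, 13], where the diagonal form of the optimality condition is exploited, and from one-step minimax data fusion [14]. The recursion for the error follows [2]. To our knowledge, the resulting guarantees for adaptive regressors and the separation from weighted least squares are new.

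Section 2 states the problem and Section 3 builds the estimate. Section 4 proves the upper and lower bounds. Section 5 applies them to categorial and Poisson processes.

**Notation.** We write $P\preceq Q$ when $Q-P$ is positive semidefinite, $P^+$ for the pseudoinverse, and $\|x\|_P^2=x^TPx$. The standard basis vectors are $e_i$, the $i$th entry of $x$ is $[x]_i$, and $\circ$ is the entrywise product. Throughout, $r=\min(\kappa,L)$.

## 2 Models with Unknown Spatial Dependence

### 2.1 Setting and goal

At time $t=1,2,\dots$ we observe a random matrix $H_t=[h_{t1},\dots,h_{tL}]\in\mathbf R^{\kappa\times L}$, and then the response
$$
\zeta_t=H_t^T\beta+\xi_t,\qquad \mathbf E_t\xi_t=0 .
$$
Here $\beta\in\mathbf R^\kappa$ is unknown, and $\mathbf E_t$ is expectation given $H_t$ and all earlier observations. We use one of two assumptions, each imposed for all $t$ and $k$:

- **(V)** $\mathbf E_t\xi_{tk}^2\le1$;
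- **(G)** $\mathbf E_t\exp\{a\xi_{tk}\}\le\exp\{a^2/2\}$ for all $a\in\mathbf R$.

The joint conditional law of $\xi_{t1},\dots,\xi_{tL}$ is otherwise arbitrary and may change with the past. A known affine link can be absorbed into $H_t$ and $\zeta_t$. So can variance bounds that differ between locations, provided they are known before $\zeta_t$ is seen.

We measure the recovery error in the seminorm
$$
\|x\|_{[N]}^2=\sum_{t=1}^N\|H_t^Tx\|_\infty^2 .
$$
For forecasts $\widehat\mu_t$ made before $\zeta_t$ is seen, the prediction error is $\sum_{t\le N}\|\widehat\mu_t-H_t^T\beta\|_\infty^2$.

### 2.2 Connection with GGLM

With $P_t=I$, as in the applications in [1], the premise of [1, Proposition 4.1] reads
$$
\ln\mathbf E_t\exp\{g^T\xi_t\}\le\Psi(\|g\|_1)\quad\forall g\in\mathbf R^L .
$$
By Hölder's inequality with weights $|[g]_k|/\|g\|_1$, this holds for all $g$ as soon as it holds for multiples of the basis vectors. For $\Psi(s)=s^2/2$, it is therefore equivalent to (G).

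The seminorm $\|\cdot\|_{[N]}$ also arises from the model itself. Take nonrandom regressors and a vector $x$. Let $\xi_t$ be $H_t^Tx/\|H_t^Tx\|_\infty$ times a fresh standard normal variable, with $0/0=0$. This noise satisfies (G), and the Kullback–Leibler divergence between the laws for $\beta$ and $\beta+x$ is $\frac12\|x\|_{[N]}^2$.

## 3 Convex recovery with least favorable weights

Fix $A_0\succ0$ and $\delta\in[0,1]$. We use $\delta=0$ for the sharp bound in expectation and $\delta=1$ for confidence sets.

**The program at time $t$.** Suppose $A_{t-1}\succ0$ is available and $H_t$ has rank $n\ge1$. Factor
$$
H_t=U[g_1,\dots,g_L],\qquad U\in\mathbf R^{\kappa\times n},\quad U^TA_{t-1}^{-1}U=I,
$$
and solve, over symmetric $n\times n$ matrices,
$$
\min_{S\succ0}\Big\{\ln\ln\det(I+S^{-1})-\frac\delta n\ln\det S:\ \ g_k^TSg_k\le1,\ 1\le k\le L\Big\}.\tag{1}
$$
Let $S$ be a solution, and let $w_{t1},\dots,w_{tL}$ be the Lagrange multipliers, normalized to sum to one. Ties are resolved by a fixed measurable rule. Set
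$$
\begin{gathered}
M_t=US^{-1}U^T,\qquad W_t=\mathrm{Diag}(w_{t1},\dots,w_{tL}),\qquad C_t=H_tW_tH_t^T,\\
B_t=M_tC_t^+H_tW_t,\qquad A_t=A_{t-1}+M_t,\qquad f_t=\ln\frac{\det A_t}{\det A_{t-1}} .
\end{gathered}\tag{2}
$$
If $H_t=0$, we skip the step by setting $M_t=0$, $B_t=0$ and $f_t=0$. All these quantities are known before $\zeta_t$ is seen.

**Proposition 3.1 (Properties of the weights).** *Problem (1) is convex and solvable, and its multipliers are not all zero. The matrices $H_t$, $M_t$ and $C_t$ have the same range, $B_tH_t^T=M_t$, and*
$$
h_{tk}h_{tk}^T\preceq M_t\quad\forall k,\tag{3}
$$
$$
M_tA_t^{-1}M_t\preceq(1+\delta)f_tC_t,\tag{4}
$$
$$
\delta M_t\preceq(1+\delta)rC_t.\tag{5}
$$

**Proof.** We have $\ln\det(I+S^{-1})=\int_0^1\mathrm{Tr}(S+aI)^{-1}da$. The $i$th diagonal entry of $(S+aI)^{-1}$ is the reciprocal of $\min\{x^T(S+aI)x:[x]_i=1\}$, a positive concave function of $S$. This entry is thus log-convex. Sums and integrals preserve log-convexity, so (1) is convex.

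The feasible set is nonempty, and it is bounded because the $g_k$ span $\mathbf R^n$. The objective tends to $+\infty$ as $S$ approaches a singular matrix. Hence a solution exists.

From $A_tA_{t-1}^{-1}U=U(I+S^{-1})$ we get $U^TA_t^{-1}U=(I+S^{-1})^{-1}$, and so
$$
M_tA_t^{-1}M_t=U(S+S^2)^{-1}U^T .
$$
Also, $f_t=\ln\det(I+S^{-1})$. Since the constraints are linear, there are multipliers $\mu_k\ge0$ with $\mu_k(1-g_k^TSg_k)=0$ and
$$
f_t^{-1}(S+S^2)^{-1}+\frac\delta nS^{-1}=\sum_k\mu_kg_kg_k^T .\tag{6}
$$
Multiply by $S$ and take the trace. Using $(1+s)^{-1}\le\ln(1+1/s)$, we obtain
$$
0<\bar\mu:=\sum_k\mu_k=f_t^{-1}\mathrm{Tr}(I+S)^{-1}+\delta\le1+\delta .
$$
Multiplying (6) by $U$ on the left and $U^T$ on the right gives
$$
f_t^{-1}M_tA_t^{-1}M_t+\frac\delta nM_t=\bar\mu C_t .
$$
This proves (4) and (5). The left side of (6) is positive definite, so $C_t$ has the range of $U$, as do $M_t$ and $H_t$. Therefore $B_tH_t^T=M_tC_t^+C_t=M_t$. Finally, $g_k^TSg_k\le1$ is equivalent to $g_kg_k^T\preceq S^{-1}$, which gives (3). $\square$

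**The estimate.** We define $\widehat\beta_N$ as the root of the strongly monotone affine field
$$
F_N(x)=A_0x+\sum_{t=1}^NB_t(H_t^Tx-\zeta_t)=A_Nx-\sum_{t=1}^NB_t\zeta_t .
$$
Equivalently, $\widehat\beta_0=0$ and
$$
\widehat\beta_t=\widehat\beta_{t-1}+A_t^{-1}B_t(\zeta_t-H_t^T\widehat\beta_{t-1}).
$$
Only $A_t$ and $\widehat\beta_t$ need to be stored. Each step solves a convex program with at most $r(r+1)/2$ variables and $L$ linear constraints.

**Special cases.** For $L=1$, the estimate is ridge regression. For $\kappa=1$, it uses at each time only locations with the largest $|h_{tk}|$.

**Remark.** The matrix $[g_k^TSg_l]_{k,l}$ is a noise covariance allowed by (V). Gaussian noise with this covariance gives Fisher information $M_t$. For $\delta=0$, problem (1) selects the covariance of this form that minimizes the information gain $f_t$, and the estimate is the corresponding Kalman filter. Inequality (4) will show that no other dependence is worse for this filter, when its expected error is measured in $\|\cdot\|_{A_t}^2$.

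## 4 Performance Guarantees

### 4.1 Concentration of the error

Put
$$
V_N=\|\widehat\beta_N-\beta\|_{A_N}^2,\qquad D_N=\sum_{t=1}^Nf_t=\ln\frac{\det A_N}{\det A_0},
$$
$$
\gamma_t=\max_k\|h_{tk}\|_{A_{t-1}^{-1}}^2,\qquad 
\Pi_N=\sum_{t=1}^N\frac{\|H_t^T(\widehat\beta_{t-1}-\beta)\|_\infty^2}{1+\gamma_t}.
$$
By (3), $\|x\|_{[N]}\le\|x\|_{A_N}$ for all $x$. Thus $V_N$ bounds the squared recovery error, and $\Pi_N$ is a normalized prediction error.

**Proposition 4.1 (Self-normalized bound under unknown dependence).**

(i) *Under* (V), *for every $N$,*
$$
\mathbf E\{V_N+\Pi_N\}\le\|\beta\|_{A_0}^2+(1+\delta)\,\mathbf ED_N .
$$

(ii) *Under* (G), *with $\delta=1$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$
V_N+\tfrac12\Pi_N\le\|\beta\|_{A_0}^2+3D_N+12r\ln(1/\epsilon)\quad\text{for all }N.
$$

**Remark.** Suppose $\beta$ is known to lie in $\mathcal B=\{x:\|x\|_{A_0}^2\le\kappa\}$. By (ii), with probability at least $1-\epsilon$ it belongs to all the observable ellipsoids
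$$
\mathcal E_N=\{x:\|x-\widehat\beta_N\|_{A_N}\le\rho_N\},\qquad\rho_N^2=\kappa+3D_N+12r\ln(1/\epsilon).\tag{7}
$$
The factor $r$ in (ii) cannot be removed. Take $\beta=0$, $A_0=H_1=I$, and let all entries of $\xi_1$ equal one standard normal variable $z$. Then $M_1=B_1=I$ and $V_1=\kappa z^2/2$.

**Proof of Proposition 4.1.** Consider a step with $H_t\ne0$. Write $A=A_{t-1}$, and drop the index $t$ from $H,M,C,W,B,h_k,w_k,\xi$. Set
$$
u=\widehat\beta_{t-1}-\beta,\qquad v=A_t^{-1}Au,\qquad q_t=v^TMv+v^TMA^{-1}Mv .
$$
Since $u=v+A^{-1}Mv$, relation (3) and the Cauchy–Schwarz inequality give
$$
|h_k^Tu|\le\sqrt{v^TMv}+\sqrt{\gamma_t}\sqrt{v^TMA^{-1}Mv}\le\sqrt{(1+\gamma_t)q_t}.
$$
Hence $\Pi_N\le\sum_{t\le N}q_t$, where $q_t=0$ at skipped steps.

We have $V_{t-1}=v^TA_tA^{-1}A_tv=v^TA_tv+q_t$ and $\widehat\beta_t-\beta=v+A_t^{-1}B\xi$. Therefore
$$
V_t=V_{t-1}-q_t+2v^TB\xi+\xi^TB^TA_t^{-1}B\xi .
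$$
Let $c_t\ge0$ be known before $\zeta_t$ and satisfy $MA_t^{-1}M\preceq c_tC$. The matrix $W^{1/2}H^TC^+HW^{1/2}$ is an orthogonal projector, so
$$
B^TA_t^{-1}B=WH^TC^+(MA_t^{-1}M)C^+HW\preceq c_tWH^TC^+HW\preceq c_tW.\tag{8}
$$
With $a_k=h_k^TC^+Mv$, it follows that
$$
V_t-V_{t-1}+q_t\le\sum_kw_k\big(2a_k\xi_k+c_t\xi_k^2\big).\tag{9}
$$
Each term on the right involves a single location, which is why the joint law of the noise does not matter.

(i) By (4) we may take $c_t=(1+\delta)f_t$. Then (9) and (V) give
$$
\mathbf E_t\Big\{V_t+\sum_{s\le t}q_s\Big\}\le V_{t-1}+\sum_{s<t}q_s+(1+\delta)f_t .
$$
All terms are nonnegative, so we may take expectations and iterate.

(ii) By (5), $M\preceq2rC$. Also $MA_t^{-1}M\preceq M$, because $M\preceq A_t$. We may therefore take $c_t=2\min(f_t,r)$. Since $M$ and $C$ have the same range, $C^+\preceq2rM^+$, whence
$$
\sum_kw_ka_k^2=v^TMC^+Mv\le2r\,v^TMv\le2rq_t.\tag{10}
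$$
For $0\le s<1$ and an auxiliary standard normal $z$, assumption (G) yields
$$
\mathbf E_te^{a\xi_k+s\xi_k^2/2}=\mathbf E_z\mathbf E_te^{(a+\sqrt sz)\xi_k}\le\mathbf E_ze^{(a+\sqrt sz)^2/2}=\frac{1}{\sqrt{1-s}}\exp\Big\{\frac{a^2}{2(1-s)}\Big\}.
$$
Let $\eta=1/(12r)$, and apply this with $a=2\eta a_k$ and $s=2\eta c_t\le1/3$. By (9), Hölder's inequality with weights $w_k$, and (10),
$$
\ln\mathbf E_te^{\eta(V_t-V_{t-1}+q_t)}\le\tfrac32\eta c_t+3\eta^2\sum_kw_ka_k^2\le3\eta f_t+\tfrac12\eta q_t .
$$
Thus $\exp\{\eta(V_t+\frac12\sum_{s\le t}q_s-3D_t)\}$ is a nonnegative supermartingale starting at $\exp\{\eta\|\beta\|_{A_0}^2\}$. By the maximal inequality, the probability that it ever exceeds $1/\epsilon$ times its initial value is at most $\epsilon$. $\square$

### 4.2 Quality of recovery

It remains to bound $D_N$. This needs an argument, since $M_t$ can be much larger than the regressors in directions where $A_{t-1}$ is already large. We compare our step-by-step choice with any choice made in hindsight.

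**Proposition 4.2 (Comparison with hindsight).** *Fix a realization of $H_1,\dots,H_N$. Let $\widetilde M_t\succeq h_{tk}h_{tk}^T$ for all $t,k$, and put*
$$
\widetilde A=A_0+\sum_{t=1}^N\widetilde M_t,\qquad\ell=\frac1\kappa\ln\frac{\det\widetilde A}{\det A_0}.
$$
*Then*
$$
D_N\le\kappa\,[\ell+\ln(4+4\ell)].\tag{11}
$$
*In particular, if $A_0=\lambda I$ and $\|h_{tk}\|_2\le R_t$, then (11) holds with $\ell=\ln(1+\lambda^{-1}\sum_{t\le N}R_t^2)$.*

**Proof.** By continuity we may assume $\widetilde M_t\succ0$. Define $Z_0=A_0^{1/2}$ and
$$
Y_t=Z_{t-1}^{-1}M_tZ_{t-1}^{-T},\qquad Z_t=Z_{t-1}(I+Y_t)^{1/2},\qquad X_t=Z_t-Z_{t-1}.
$$
By induction, $Z_tZ_t^T=A_t$. Since $(\sqrt{1+y}-1)^2\le y^2/(1+y)$ for $y\ge0$, relation (4) gives
$$
X_tX_t^T\preceq Z_{t-1}Y_t^2(I+Y_t)^{-1}Z_{t-1}^T=M_tA_t^{-1}M_t\preceq2f_tC_t .
$$
Consequently,
$$
\mathrm{Tr}(X_t^T\widetilde M_t^{-1}X_t)\le2f_t\sum_kw_{tk}h_{tk}^T\widetilde M_t^{-1}h_{tk}\le2f_t .
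$$
The function $(X,P)\mapsto\mathrm{Tr}(X^TP^{-1}X)=\max_G\mathrm{Tr}(2G^TX-G^TPG)$ is a maximum of linear functions, hence subadditive. Apply this to $Z_N=Z_0+\sum_tX_t$ and $\widetilde A=A_0+\sum_t\widetilde M_t$ to get
$$
\mathrm{Tr}(\widetilde A^{-1}A_N)\le\kappa+2D_N .
$$
Let $x=D_N/\kappa$. The arithmetic–geometric mean inequality for the eigenvalues of $\widetilde A^{-1}A_N$ gives $x\le\ell+\ln(1+2x)$. Since $\ln(1+2x)\le x/2+3/4$, we get $x\le2\ell+3/2$. Substituting this into the logarithm proves (11). For the last claim, take $\widetilde M_t=R_t^2I$. $\square$

For example, let $\|\beta\|_2\le1$, $\|h_{tk}\|_2\le1$, $A_0=I$ and $N\ge2$. Then $\gamma_t\le1$. The squared recovery error and the prediction error are both $O(\kappa\ln N)$ in expectation under (V). They are $O(\kappa\ln N+r\ln(1/\epsilon))$ with probability $1-\epsilon$ under (G). The constants are absolute.

### 4.3 Optimality

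Let $\mathrm{Risk}_N(\kappa,L)$ be the infimum, over all forecasting methods, of the worst-case expected prediction error. The worst case is over $\|\beta\|_2\le1$, adaptive regressors with $\|h_{tk}\|_2\le1$, and noises satisfying (V).

**Proposition 4.3 (Minimax prediction risk).** *For all $\kappa,L\ge1$ and $N\ge3$,*
$$
\kappa\ln\Big(1+\frac{\lfloor N/\kappa\rfloor}{\pi^2\kappa}\Big)\le\mathrm{Risk}_N(\kappa,L)\le\kappa\big(\ln N+c\sqrt{\ln N}\big),
$$
*where $c$ is an absolute constant. Thus, for fixed $\kappa$, $\mathrm{Risk}_N(\kappa,L)/\ln N\to\kappa$ uniformly in $L$.*

**Proof.** Use the forecasts $H_t^T\widehat\beta_{t-1}$ with $\delta=0$ and $A_0=\lambda I$, where $\lambda=\sqrt{\ln N}$. Then $\gamma_t\le1/\lambda$. By Propositions 4.1 and 4.2, the risk is at most
$$
(1+1/\lambda)\big(\lambda+\kappa[\ell+\ln(4+4\ell)]\big),\qquad\ell=\ln(1+N/\lambda).
$$
This gives the upper bound.

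The lower bound is the standard one for a single location. Let $h_{t1}$ cycle through $e_1,\dots,e_\kappa$, with independent standard normal noise, and set all other regressors and noises to zero. Give the entries of $\beta$ independent priors with density proportional to $\cos^2(\pi\sqrt\kappa\,x/2)$ on $|x|\le\kappa^{-1/2}$. This density has Fisher information $\pi^2\kappa$. By the van Trees inequality [15], any estimate of an entry observed $j$ times has Bayes squared error at least $1/(j+\pi^2\kappa)$. Sum over the entries and over $0\le j<\lfloor N/\kappa\rfloor$. $\square$

The next result holds for each rule of generating regressors, not only for the worst one.

**Proposition 4.4 (Volume of the confidence set).** *Fix $N$ and a rule giving each $H_t$ as a measurable function of $\zeta_1,\dots,\zeta_{t-1}\in\mathbf R^L$. Let $\Delta$ be a measurable confidence set based on the first $N$ observations. Suppose it covers $\beta$ with probability at least $3/4$ for every $\beta\in\mathcal B$ and every noise satisfying* (G). *Then for some such $\beta$ and noise, with probability at least $1/2$, the ellipsoid (7) satisfies*
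$$
\mathrm{Vol}^{1/\kappa}(\mathcal E_N)\le19\,\frac{\rho_N}{\sqrt\kappa}\,\mathrm{Vol}^{1/\kappa}(\Delta).
$$

When the $\|h_{tk}\|_{A_0^{-1}}$ are bounded by a power of $N$, Proposition 4.2 gives $\rho_N/\sqrt\kappa=O(\sqrt{\ln(N/\epsilon)})$.

**Proof.** Draw $\beta\sim\mathcal N(0,(2A_0)^{-1})$ and independent vectors $z_t\sim\mathcal N(0,I/2)$. Generate recursively
$$
y_t=M_t^{1/2}\beta+z_t,\qquad\zeta_t=H_t^T(M_t^+)^{1/2}y_t .
$$
Given $\beta$ and the past, $\zeta_t$ is Gaussian with mean $H_t^T\beta$. Its marginal variances are $\frac12h_{tk}^TM_t^+h_{tk}\le\frac12$ by (3), so (G) holds.

Each $M_t$ is a function of $y_1,\dots,y_{t-1}$. Hence the posterior of $\beta$ given $y_1,\dots,y_N$ is Gaussian with precision $2A_N$, and its density is at most $\pi^{-\kappa/2}\sqrt{\det A_N}$. The event
$$
\mathcal S=\Big\{\mathrm{Vol}(\Delta)\le\tfrac18\pi^{\kappa/2}/\sqrt{\det A_N}\Big\}
$$
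therefore satisfies $\mathrm{Prob}\{\beta\in\Delta,\ \mathcal S\}\le1/8$.

By Markov's inequality, $\mathcal B$ has prior probability at least $1/2$. So for some fixed $\beta\in\mathcal B$ we have $\mathrm{Prob}_\beta\{\beta\in\Delta,\ \mathcal S\}\le1/4$. The coverage assumption then gives $\mathrm{Prob}_\beta(\mathcal S)\le1/2$. Outside $\mathcal S$, the claim follows from
$$
\mathrm{Vol}(\mathcal E_N)\le(2\pi e\rho_N^2/\kappa)^{\kappa/2}/\sqrt{\det A_N}
$$
and $8\sqrt{2e}<19$. $\square$

### 4.4 The case of weighted least squares

We now show that weighting the individual observations does not suffice. Let $\widetilde\beta$ minimize
$$
\sum_{t=1}^N\sum_{k=1}^Lw_{tk}(h_{tk}^Tx-\zeta_{tk})^2
$$
over $x\in\mathbf R^\kappa$, where the $w_{tk}\ge0$ are now arbitrary weights. We require the minimizer to be unique whenever the regressors span $\mathbf R^\kappa$. For the identity link, the estimate of [1] has this form with weights independent of $k$, provided its constraint set is large enough to be inactive.

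**Proposition 4.5 (Lower bounds for weighted least squares).**

(i) *Let $L\ge2$ and $N=\kappa$. There are regressors and a noise such that $\|\widetilde\beta-\beta\|_{[N]}^2\ge\kappa L/4$ for all positive weights independent of $k$.*

(ii) *Let $m\ge2$ be a power of two, $\kappa=L=2m$ and $N=3m$. For every rule giving $w_{tk}$ as a function of $H_1,\dots,H_t$, there are adaptive regressors and a noise such that, at $\beta=0$,*
$$
\mathbf E\|\widetilde\beta-\beta\|_{[N]}^2\ge m^{5/4}/16 .
$$

*In both cases $\|h_{tk}\|_2\le1$ and $|\xi_{tk}|\le1$, so* (G) *holds.*

On these examples our estimate has risk $O(\kappa\ln\kappa)$ for $\kappa\ge2$. This remains true with $A_0=\kappa^{-20}I$, uniformly over $\|\beta\|_2\le\kappa^{10}$, so the gap is not due to shrinkage toward zero.

**Proof.** (i) Take $h_{t1}=e_t$ and $h_{tk}=e_t/\sqrt{L-1}$ for $k\ge2$. Let all entries of $\xi_t$ equal one fresh random sign. Every entry of $\widetilde\beta-\beta$ then has magnitude $(1+\sqrt{L-1})/2\ge\sqrt L/2$.

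(ii) *The construction.* For $t\le\kappa$, take $H_t=[e_t,0,\dots,0]$. The rule gives the column $e_t$ a nonrandom weight $\omega_t$. This weight is positive by the uniqueness requirement, since all regressors after time $\kappa$ might vanish. After rescaling all weights, we can split $\{1,\dots,\kappa\}$ into sets $J,J'$ of size $m$ with
$$
\omega_i\ge1\ge\omega_j\qquad(i\in J,\ j\in J').
$$
At times $i\in J$, the noise at the first location is an independent random sign $\varepsilon_i$. All other noises up to time $\kappa$ are zero. Since $\beta=0$, the vector $\varepsilon\in\{\pm1\}^J$ is observed.

Let $\chi_1,\dots,\chi_m\in\{\pm1\}^J$ be the columns of a Hadamard matrix. Draw $K$ uniformly from $\{1,\dots,m\}$, independently of everything else, and set
$$
\sigma=\varepsilon\circ\chi_K,\qquad b_k=m^{-1/2}\sigma\circ\chi_k .
$$
The $b_k$ form an orthonormal basis of $\mathbf R^J\subset\mathbf R^\kappa$, and $\varepsilon=\sqrt m\,b_K$.

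Index the remaining $m$ steps by $j\in J'$. At step $j$, the set of regressors is
$$
\mathcal H_j=\{\alpha e_j\pm\tau b_k:1\le k\le m\},\qquad\alpha=m^{-5/8},\quad\tau=\tfrac12m^{-3/8},
$$
and all entries of the noise equal one fresh random sign $s_j$.

*Reduction to a trace bound.* The vector $\sigma$ is independent of $K$ and determines all regressors and weights. Condition on it, and write $w_h$ for the weight of $h\in\mathcal H_j$. Put
$$
\Omega=\mathrm{Diag}(\omega),\qquad A=\Omega+\sum_{j\in J'}\sum_{h\in\mathcal H_j}w_hhh^T,\qquad y^j=A^{-1}\sum_{h\in\mathcal H_j}w_hh .
$$
Then
$$
\widetilde\beta=\sqrt m\,A^{-1}\Omega b_K+\sum_js_jy^j,\qquad\|\widetilde\beta\|_{[N]}^2\ge\|\widetilde\beta\|_2^2+m\tau^2(b_K^T\widetilde\beta)^2 .
$$
Let $R=m^{5/4}/16$, so that $m^2\tau^2=4R$. Average over the $s_j$, and then apply Jensen's inequality in $K$. The conditional risk is at least
$$
\sum_j\|y^j\|_2^2+4R\,(T/m)^2,\qquad T=\sum_kb_k^TA^{-1}\Omega b_k=\sum_{i\in J}\omega_i[A^{-1}]_{ii}.
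$$
It suffices to prove that $\sum_j\|y^j\|_2^2\le R$ implies $T\ge m/2$.

*Bounding the weights.* Fix $j$ and write $y=y^j$. The definition of $y$ gives
$$
\sum_{h\in\mathcal H_j}w_hh^Ty=y^TAy\ge\sum_{h\in\mathcal H_j}w_h(h^Ty)^2 .
$$
Combining this with the $j$th coordinate of $Ay=\sum_{h\in\mathcal H_j}w_hh$, we obtain
$$
\omega_j[y]_j=\alpha\sum_{h\in\mathcal H_j}w_h(1-h^Ty)\ge\alpha\sum_{h\in\mathcal H_j}w_h(1-h^Ty)^2.\tag{12}
$$
Call $h\in\mathcal H_j$ *exceptional* if $h^Ty^j>1/2$. Since $\alpha|[y^j]_j|\le\alpha\sqrt R=1/4$, an exceptional $h=\alpha e_j\pm\tau b_k$ has $\pm\tau b_k^Ty^j>1/4$. By orthonormality, the number of exceptional regressors over all $j$ is at most
$$
16\tau^2\sum_j\|y^j\|_2^2\le16\tau^2R=\sqrt m/4 .
$$
By (12) and $\omega_j\le1$, the other regressors in the sets $\mathcal H_j$ have total weight at most
$$
\frac4\alpha\sum_j[y^j]_j\le\frac4\alpha\sqrt{mR}=m^{7/4}.
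$$

*Bounding the trace.* Let $A_J$ be the principal submatrix of $A$ on $J$, and let $h_J$ be the restriction of $h$ to $J$. The principal submatrix of $A^{-1}$ on $J$ dominates $A_J^{-1}$, so
$$
m-T\le\sum_j\sum_{h\in\mathcal H_j}w_hh_J^TA_J^{-1}h_J .
$$
Since $A_J\succeq w_hh_Jh_J^T$ and $A_J\succeq I$, each term is at most $\min(1,\tau^2w_h)$. Use the first bound for exceptional regressors and the second for the rest. This gives
$$
m-T\le\sqrt m/4+\tau^2m^{7/4}\le m/2,
$$
as required. $\square$

## 5 Illustrations: Spatio-Temporal Processes

Consider the processes of [1, Section 5] with identity link and memory depth $d$. We allow the locations to share parameters: the full vector of birth rates and interaction coefficients is $Q\beta$, where $Q$ is known. An example is an interaction that depends only on the lag and the distance between locations. Shared parameters are the case of interest here, since without them the problem splits into $L$ scalar regressions.

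### 5.1 Categorial process

The responses are Boolean. By Hoeffding's lemma, (G) holds for every joint conditional law of the states at different locations. The regressors have Euclidean norm at most $\|Q\|\sqrt{1+dL}$.

Take $A_0=I$ and $\delta=1$. By Propositions 4.1 and 4.2, with probability at least $1-\epsilon$, for all $N$,
$$
\|\widehat\beta_N-\beta\|_{[N]}^2\le\|\beta\|_2^2+O\Big(\kappa\ln\frac{2+NdL\|Q\|^2}{\epsilon}\Big).
$$
The left side sums over time the largest squared error in the fitted probability of a nontrivial state. No mixing condition or lower bound on a modulus of monotonicity is needed.

### 5.2 Poisson process

Suppose only that each $\zeta_{tk}$ is conditionally Poisson, and that $\beta$ lies in a known compact set $\mathcal X$. Put
$$
\nu_{tk}=\max\Big\{1,\ \max_{x\in\mathcal X}h_{tk}^Tx\Big\}.
$$
After $h_{tk}$ and $\zeta_{tk}$ are divided by $\sqrt{\nu_{tk}}$, assumption (V) holds.

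Suppose the interaction coefficients are nonnegative and sum to at most one at each location. This includes the unstable Experiment A of [1]. By induction, $\max_k\mathbf E\zeta_{tk}$ grows at most linearly in $t$.

Apply Proposition 4.2 with $A_0=I$ and $R_t=\|Q\|(1+\sum_{s=1}^d\|\zeta_{t-s}\|_1)$. Then $\ell\le2\ln(1+\sum_tR_t)$, and Jensen's inequality gives $\mathbf ED_N=O(\kappa\ln(2NdL))$. Proposition 4.1(i) now yields
$$
\mathbf E\sum_{t=1}^N\max_k\frac{\big(h_{tk}^T(\widehat\beta_N-\beta)\big)^2}{\nu_{tk}}\le\|\beta\|_2^2+O\big(\kappa\ln(2NdL)\big).
$$
The constant depends only on $\|Q\|$, the largest birth rate and the largest initial count.

## 6 Conclusion

For affine links, unknown dependence between locations leaves the leading term of the minimax prediction risk equal to that for a single location. One convex program per time step attains this risk and gives confidence ellipsoids of nearly minimal volume. Least squares with non-anticipating weights computed from the regressors cannot match the recovery bound.

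Two questions remain open. We do not know whether an efficient estimate can replace $r\ln(1/\epsilon)$ by $\ln(1/\epsilon)$ in the bound on the recovery error. We also have no analogue for nonlinear monotone links, where the matrix weights $B_t$ need not preserve monotonicity of the vector field.
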